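# Scenario lattices for scalar recurrent diffusions: a short proof of the error estimate and a convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-dimensional recurrent diffusion with Lipschitz coefficients can be discretized by birth-and-death chains on the image of a dyadic grid under a monotone map $H$. The main theorem of Glanzer and Pflug (2020) bounds the resulting error in the optimal value of a multistage problem with Lipschitz costs, and asserts that this error vanishes as the grid is refined. We give a short proof, in which the chain is tested against eigenfunctions of the generator and both models are driven by the same uniform random numbers. Neither a diffusion limit theorem nor the nested distance is used. The error estimate is obtained under the original hypotheses. The convergence assertion is false for arbitrary $H$, as we show by an example. We prove that it holds exactly when the lattice marginals are uniformly integrable. This is the case if $|H''|\le M(1+|H|)$, and every diffusion considered admits such a map $H$.

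**Keywords** Stochastic programming · Scenario lattice · Birth-and-death chain · Quantile coupling · Sturm–Liouville problem

## 1 Introduction

The justification of a scenario lattice for a diffusion model has two parts:

- *Consistency.* The transition law of the lattice between two decisions must approach that of the diffusion.
- *Stability.* Small errors in the transition laws must cause only a small error in the optimal value.

Glanzer and Pflug [6, Thm. 2.2] address both parts for a Markov chain construction of Pflug et al. [14]. For consistency, they compute three moments of the increments and invoke a diffusion limit theorem [8]. They then pass from weak to Wasserstein convergence by means of two moment bounds, a uniformity theorem [3] and a truncation argument. For stability, they combine an estimate for stochastic flows [5] with two results on the nested distance [11,12]. We know of no other proof of their theorem.

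The proof in this article consists of two lemmas and a coupling. One step of the chain multiplies a Dirichlet eigenfunction of the generator by a constant, up to a negligible error. Consistency therefore reduces to the limit $(1-\lambda/n)^n\to e^{-\lambda}$. A Lyapunov function bounds the second moments. Finally, when both models are simulated from the same uniform random numbers, the lattice converges almost surely and the error estimate is the triangle inequality. Besides basic probability and Itô calculus, we use only the classical expansion theorem for regular Sturm–Liouville problems, which is stated in the Appendix.

One correction to the statement is unavoidable. The moment bound in [6, Lemma 2.1] treats Taylor remainders as uniform in the state, which the printed hypotheses on the grid map $H$ do not ensure. Under those hypotheses the optimal values can even be unbounded (Sect. 3.2). We therefore prove the error estimate for every $H$, and convergence under a necessary and sufficient condition, namely uniform integrability of the lattice marginals. This covers every case in which the moment bound of [6] is valid. We also verify the condition whenever $|H''|\le M(1+|H|)$, a requirement that excludes no diffusion and no optimization problem.

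The individual ideas have precedents. Studying random walks through their spectrum goes back at least to Kac [7], and checking an approximation on a dense set of test functions is the method of Trotter [17]. Close to our first lemma is the work of Clark and Schenker [4], who prove an invariance principle for a particular inhomogeneous walk with generalized characteristic functions. Meier et al. [9] use eigenfunction expansions to analyze continuous-time chains. The coupling is the Knothe–Rosenblatt coupling. Beiglböck et al. [2] show that it metrizes the adapted weak topology and give a Skorokhod representation for that topology, and Backhoff-Veraguas et al. [1] apply it to discretized diffusions. The stagewise error recursion is known from Mirkov and Pflug [10] and from Pflug and Pichler [13, Thm. 1.6, Prop. 1.10], where it is stated with uniform errors. Our contribution is the combination of these ideas into a short proof, together with the criterion and the counterexample.

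Section 2 contains the proof. Section 3 discusses the choice of the grid by examples, and Sect. 4 concludes.

## 2 Scenario lattice approximation

### 2.1 Markov chain approximation of the transition law

Let $X$ solve

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{1}$$

where $\mu,\sigma:\mathbb R\to\mathbb R$ are Lipschitz with constant $\Lambda$. As in [6], we assume throughout that $X$ is recurrent. We use only the following standard consequence, whose proof is recalled in the Appendix.

**(R)** There is an open interval $I\ni x_0$ on which $\sigma\neq0$ and which the process, started anywhere in $I$, never leaves.

**Algorithm 2.1** (The $N$-th lattice [6,14]) Put $h=2^{-N}$ and $n=4^N=h^{-2}$.

1. Take a strictly monotone, three times differentiable $H:\mathbb R\to\mathbb R$ and functions $g,\tau$ with $|\tau|\le1$, all independent of $N$. With $b:=g\circ H$ and $a:=(\tau\circ H)^2$, they must satisfy
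$$\mu\circ H=H'b+\tfrac12H''a,\qquad \sigma\circ H=H'\cdot(\tau\circ H). \tag{2}$$
2. Put $y_0=H^{-1}(x_0)$ and $G_N=y_0+h\mathbb Z$.
3. Let $Y^N$ be the Markov chain on $G_N$ that starts at $y_0$, moves from $y$ to $y\pm h$ with probability
$$p^\pm(y)=\Big[\tfrac12\big(a(y)\pm h\,b(y)\big)\Big]_0^1,$$
and otherwise stays at $y$. Here $[\,\cdot\,]_0^1$ is truncation to $[0,1]$.
4. The state of the lattice at stage $t$ is $H(Y^N_{tn})$.

In [6], $y_0$ is taken to be a multiple of $h$. The condition $H''(0)\le M<\infty$ printed there holds for every such $H$.

Let $P(z,\cdot)$ be the law of $X_1$ when $X_0=z\in\mathbb R$. For $z\in H(G_N)$, let $P_N(z,\cdot)$ be the law of $H(Y_n^N)$ when $H(Y_0^N)=z$.

**Lemma 2.1** *If $z_N\in H(G_N)$ and $z_N\to z\in I$, then $P_N(z_N,\cdot)\to P(z,\cdot)$ weakly.*

*Proof* By (2), $|H'|\ge|\sigma\circ H|$. Hence $H$ cannot tend to a point of $I$ at $\pm\infty$, so its range contains $I$. On the open interval $J=H^{-1}(I)$ we have $H'\ne0$, and (2) shows that $a$ and $b$ are continuous there, with $a>0$. By Itô's formula, $Y=H^{-1}(X)$ is a diffusion in $J$ with generator

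$$A\varphi=\tfrac12a\varphi''+b\varphi'.$$

Start $Y$ at $y=H^{-1}(z)$ and $Y^N$ at $y_N=H^{-1}(z_N)\to y$. We must show that $Y_n^N\to Y_1$ in law.

Choose $\alpha<y<\beta$ in $J\cap\bigcup_NG_N$. A bar will indicate that a process is stopped on reaching $\{\alpha,\beta\}$. Let $\varphi\in C^2[\alpha,\beta]$ satisfy

$$A\varphi=-\lambda\varphi,\qquad\varphi(\alpha)=\varphi(\beta)=0. \tag{3}$$

For large $N$, we have $\alpha,\beta\in G_N$ and $h|b|\le a$ on $[\alpha,\beta]$, so no truncation occurs there. Since $\varphi''$ is uniformly continuous, Taylor's formula shows that the expected increment of $\varphi$ from an interior grid point $w$ is $h^2A\varphi(w)+o(h^2)$, uniformly in $w$. At the endpoints, both $\varphi$ and its increment vanish. Thus, uniformly in $k$,

$$\mathbb E\varphi(\bar Y^N_{k+1})=(1-\lambda/n)\,\mathbb E\varphi(\bar Y^N_k)+o(1/n).$$

Iterating $n$ times gives

$$\mathbb E\varphi(\bar Y_n^N)=(1-\lambda/n)^n\varphi(y_N)+o(1)\longrightarrow e^{-\lambda}\varphi(y)=\mathbb E\varphi(\bar Y_1).$$

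The last equality holds because $e^{\lambda t}\varphi(\bar Y_t)$ is a martingale, by Itô's formula and (3). By Proposition A.1, the solutions of (3) span a uniformly dense subspace of the continuous functions on $[\alpha,\beta]$ that vanish at both ends. Hence $\mathbb E\varphi(\bar Y^N_n)\to\mathbb E\varphi(\bar Y_1)$ for all such functions.

It remains to remove the stopping. Let $f,\chi:\mathbb R\to[0,1]$ be continuous, with $\chi$ compactly supported in $J$. If $(\alpha,\beta)$ contains the support of $\chi$, then

$$\liminf_N\mathbb Ef(Y_n^N)\ge\lim_N\mathbb E(\chi f)(\bar Y^N_n)=\mathbb E(\chi f)(\bar Y_1).$$

Let $(\alpha,\beta)\uparrow J$ and then $\chi\uparrow\mathbf 1_J$. Up to time 1 each path of $Y$ stays in a compact subset of $J$, so the right side tends to $\mathbb Ef(Y_1)$. The same bound for $1-f$ yields $\mathbb Ef(Y_n^N)\to\mathbb Ef(Y_1)$. $\square$

**Lemma 2.2** *Suppose that, for some constant $M$,*

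$$|H''(y)|\le M\big(1+|H(y)|\big)\qquad\text{for all }y\in\mathbb R. \tag{4}$$

*Then $\sup_N\mathbb E\,H(Y^N_{tn})^2<\infty$ for every stage $t$.*

*Proof* Put $V=1+H^2$. Below, $K$ denotes constants independent of $y$ and $N$. As $H'$ has constant sign,

$$H'(y)^2=H'(0)^2+2\int_0^yH''H'\le H'(0)^2+2M\,\Big|\int_{H(0)}^{H(y)}(1+|z|)\,dz\Big|\le KV(y).$$

By (2), also $|H'b|\le|\mu\circ H|+\frac12|H''|\le K\sqrt V$. Hence $|V'|$, $|V''|$ and $|bV'|$ are all at most $KV$. The first of these bounds gives $V(w)\le e^KV(y)$ for $|w-y|\le1$.

Truncation is 1-Lipschitz, so $|p^+-p^-|\le h|b|$. By Taylor's formula, the expected increment of $V$ in one step from $y$ is at most

$$h^2|b(y)V'(y)|+\tfrac12h^2\max_{|w-y|\le h}|V''(w)|\le\frac Kn\,V(y).$$

Therefore $\mathbb EV(Y^N_{tn})\le(1+K/n)^{tn}V(y_0)\le e^{Kt}V(y_0)$. $\square$

### 2.2 Approximation of the optimal value

**Definition 2.1** (GenMSP [6, Def. 2.1]) For a law $\mathbb Q$ of an integrable real process $\xi_0,\dots,\xi_T$, let

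$$v^*(\mathbb Q)=\inf_u\ \mathbb E^{\mathbb Q}\Big[\sum_{t=0}^TC_t(\xi_t,u_t)\Big].$$

The decision $u_t$ is a measurable function of $\xi_0,\dots,\xi_t$ with values in a given convex set $\mathbb X_t$. The cost $C_t(z,u)$ is convex in $u$ and $L$-Lipschitz in $z$.

Convexity will not be used. The function $c_t(z):=\inf_{u\in\mathbb X_t}C_t(z,u)$ is either $L$-Lipschitz or identically $\pm\infty$. In the latter case $v^*$ has the same infinite value under every model, and we exclude this trivial situation.

Let $\mathbb P$ and $\tilde{\mathbb P}^N$ be the laws of the diffusion and of the $N$-th lattice at the stages $0,\dots,T$. Write $\mathfrak W$ for the Wasserstein distance. For two solutions of (1) with the same Brownian motion and starting points $z,z'$, Itô's formula and Gronwall's inequality give $\mathbb E|X_1-X_1'|^2\le e^{2\Lambda+\Lambda^2}|z-z'|^2$. Hence

$$\mathfrak W\big(P(z,\cdot),P(z',\cdot)\big)\le\kappa|z-z'|,\qquad\kappa:=e^{\Lambda+\Lambda^2/2}. \tag{5}$$

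The error made at stage $t$ is measured by the following average over finitely many nodes:

$$\varepsilon_t^N:=\mathbb E^{\tilde{\mathbb P}^N}\Big[\mathfrak W\big(P(\xi_{t-1},\cdot),P_N(\xi_{t-1},\cdot)\big)\Big]<\infty .$$

**Theorem 2.1** *Let the recurrent diffusion (1), with Lipschitz coefficients, be discretized by Algorithm 2.1.*

*(a) For every GenMSP and every $N$,*

$$\big|v^*(\mathbb P)-v^*(\tilde{\mathbb P}^N)\big|\le L\sum_{t=1}^T\varepsilon^N_t\,(1+\kappa)^{T-t}. \tag{6}$$

*(b) The following statements are equivalent.*

- *(i) For each $t\le T$, the stage-$t$ marginals of the lattices are uniformly integrable.*
- *(ii) For $t=1,\dots,T$, we have $\varepsilon_t^N\to0$ as $N\to\infty$.*
- *(iii) For every GenMSP with horizon $T$, we have $v^*(\tilde{\mathbb P}^N)\to v^*(\mathbb P)$.*

*(c) All three statements hold if $H$ satisfies (4).*

*Proof* Let $Q(z,\cdot)$ and $Q_N(z,\cdot)$ be the quantile functions of $P(z,\cdot)$ and $P_N(z,\cdot)$. Take independent uniform variables $U_1,\dots,U_T$ on $(0,1)$ and set

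$$\xi_0=\xi_0^N=x_0,\qquad\xi_t=Q(\xi_{t-1},U_t),\qquad\xi^N_t=Q_N(\xi^N_{t-1},U_t).$$

These processes have the laws $\mathbb P$ and $\tilde{\mathbb P}^N$. Put $d_t=\mathbb E|\xi_t-\xi_t^N|$. Integrating over $U_t$ first and using (9), we find $d_t=\mathbb E\,\mathfrak W\big(P(\xi_{t-1},\cdot),P_N(\xi^N_{t-1},\cdot)\big)$. The triangle inequality and (5) then give

$$|d_t-\varepsilon_t^N|\le\kappa\,d_{t-1}. \tag{7}$$

(a) Under either model, $v^*=\sum_t\mathbb E\,c_t(\xi_t)$. Indeed, no policy costs less. Conversely, for $\delta>0$ and $j\in\mathbb Z$, fix a $\delta$-minimizer of $C_t(j\delta,\cdot)$ and use it whenever $\xi_t\in[j\delta,(j+1)\delta)$. This costs at most $c_t(\xi_t)+(2L+1)\delta$ at stage $t$. Since $c_t$ is $L$-Lipschitz, it follows that

$$\big|v^*(\mathbb P)-v^*(\tilde{\mathbb P}^N)\big|\le LD_T,\qquad D_t:=d_0+\dots+d_t. \tag{8}$$

By (7), $D_t\le(1+\kappa)D_{t-1}+\varepsilon_t^N$. As $D_0=0$, this proves (6).

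(b) We show by induction that $\xi^N_t\to\xi_t$ almost surely. If $\xi^N_{t-1}\to\xi_{t-1}\in I$, then Lemma 2.1 gives $Q_N(\xi^N_{t-1},u)\to Q(\xi_{t-1},u)$ for all but countably many $u\in(0,1)$. Since $U_t$ is independent of the past, it avoids these values almost surely.

If (i) holds, the convergence also takes place in $L^1$. Thus $d_t\to0$ for all $t$, and (7) gives (ii). By (a), (ii) implies (iii). If (iii) holds, choose the cost $|z|$ at stage $t$ and zero at the other stages. Then $\mathbb E|\xi_t^N|\to\mathbb E|\xi_t|$, so $\xi_t^N\to\xi_t$ in $L^1$ by Scheffé's lemma, and (i) follows.

(c) By Lemma 2.2 the second moments are bounded, which implies (i). $\square$

*Remark* (The original form of the estimate) Estimate (13) of [6] uses uniform bounds $\varepsilon_t$ on the distance between the transition laws. It also uses Lipschitz constants $\kappa_t$ of the transition law with respect to the $\ell^1$-distance of the histories. For any such constants, $\varepsilon^N_t\le\varepsilon_t$, and the triangle inequality behind (7) gives $d_t\le\varepsilon_t+\kappa_tD_{t-1}$. Hence (8) yields the bound $L\sum_t\varepsilon_t\prod_{s=t+1}^T(1+\kappa_s)$ stated there. The regularity condition (8) of [6] is not needed.

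*Remark* (Linked decisions) The theorem does not depend on the stagewise form of Definition 2.1. Let the total cost $C(\xi,u)$ be a Borel function that is $L$-Lipschitz in the path $\xi$ for the $\ell^1$-norm. Let $(u_0,\dots,u_T)$ be constrained to a fixed Borel set, and suppose that the optimal values are finite. Only (8) needs a new argument.

Start from $\xi$ and from independent uniform variables $R_1,\dots,R_T$, independent of $\xi$. With $F_t$ the distribution function of $P(\xi_{t-1},\cdot)$, put

$$U_t=(1-R_t)F_t(\xi_t-)+R_tF_t(\xi_t).$$

By the distributional transform (see the Appendix), this reproduces the coupling above, and $\xi_t^N$ is now a function of $\xi_0,\dots,\xi_t$ and $R$. So, for almost every fixed value of $R$, a lattice policy $u(\xi^N)$ is a feasible policy for $\xi$. Averaging over $R$ gives

$$v^*(\mathbb P)\le\mathbb E\,C\big(\xi,u(\xi^N)\big)\le\mathbb E\,C\big(\xi^N,u(\xi^N)\big)+LD_T.$$

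Taking the infimum over $u$ and then exchanging the roles of the two models proves (8).

## 3 Illustration by examples

This section is not needed for the proof. It explains the hypotheses of Theorem 2.1.

### 3.1 Grids that satisfy the growth condition

Condition (4) holds if $H$ is a polynomial or an exponential, or if $H''$ is bounded. Moreover, every diffusion (1) admits a grid satisfying it. Choose $K>0$ with $\sigma(z)^2\le K^2(1+z^2)$ and put $H(y)=\sinh(Ky)$. Then $H'=K\sqrt{1+H^2}\ge|\sigma\circ H|$, so (2) defines $g$ and $\tau$ with $|\tau|\le1$, and $H''=K^2H$.

Condition (4) also holds if $H''$ is uniformly continuous, which is the natural hypothesis for uniform Taylor remainders. To see this, suppose that $H$ increases, and let $\omega$ bound the oscillation of $H''$ on intervals of length one. For $y\ge1$ there are $\zeta,\zeta'\in[y-1,y]$ with

$$H(y)-H(y-1)=H'(y-1)+\tfrac12H''(\zeta)=H'(y)-\tfrac12H''(\zeta').$$

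Since $H'\ge0$, we get $|H''(y)|\le\omega+2|H(y)-H(0)|$. The case $y\le-1$ is symmetric, and $H''$ is bounded on $[-1,1]$.

The averaging in $\varepsilon_t^N$ matters even for the simplest grid. Take the Vašíček model $dX_t=-X_t\,dt+dW_t$ and $H(y)=y$. The chain moves by at most $2^N$ per stage, whereas $P(z,\cdot)$ has mean $z/e$. Thus

$$\mathfrak W\big(P(z,\cdot),P_N(z,\cdot)\big)\ge(1-1/e)|z|-2^N,$$

which is unbounded over the grid for every $N$.

### 3.2 A grid for which convergence fails

**Proposition 3.1** *Let $dX_t=-X_t\,dt+dW_t$, $x_0=0$, $T=1$, $C_0=0$ and $C_1(z,u)=|z|$. There are $H,g,\tau$ as in Algorithm 2.1, with $H''(0)=0$, such that $\sup_Nv^*(\tilde{\mathbb P}^N)=\infty$, although $v^*(\mathbb P)=\mathbb E|X_1|<\infty$.*

*Proof* For positive numbers $B_k$ to be chosen, put

$$H(y)=2y+\sum_{k\ge1}B_k\max\{y-k,0\}^4.$$

The sum is locally finite, so $H\in C^3$, $H'\ge2$ and $H''(0)=0$. The equations (2) define $g$ and $\tau$, with $a,b$ continuous and $0<a\le1/4$. On $[0,k]$, the functions $a$ and $b$ depend only on $B_1,\dots,B_{k-1}$.

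Given these numbers, choose $N=N_k\ge k$ so large that $h|b|<a$ on $[0,k]$. At each grid point of $[0,k]$, the chain can then both wait and move up. Since $k2^N+1\le4^N$, it can wait at $0$ and then climb directly, reaching $k+h$ at step $4^N$. The probability $q_k>0$ of this path does not depend on $B_k,B_{k+1},\dots$. Put $B_k=k/(q_kh^4)$. Then

$$v^*(\tilde{\mathbb P}^{N_k})\ge q_kH(k+h)\ge q_kB_kh^4=k.\qquad\square$$

Replacing $H$ by $-H$ gives the same chain $Y^N$ and the same optimal values, with $H''\le0$ everywhere. So a one-sided bound on $H''$ over the whole line would not suffice either.

*Remark* Recurrence cannot simply be dropped. For $\mu=1$, $\sigma=0$ and $H(y)=y$, truncation gives $p^+=h/2$ and $p^-=0$. Every lattice then has mean $x_0+\frac12$ at stage 1, while $X_1=x_0+1$.

## 4 Conclusion

For scalar recurrent diffusions with Lipschitz coefficients, the error estimate of Glanzer and Pflug follows from one coupling and the triangle inequality. An eigenfunction computation shows that the coupled lattices converge almost surely for every grid map. The optimal values of all problems in the class therefore converge exactly when the lattice marginals are uniformly integrable. This can fail, but it is guaranteed by the growth condition (4), which can always be met when the grid is chosen.

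## Appendix

### The Wasserstein distance and quantile functions

For probability measures $\nu,\nu'$ on $\mathbb R$ with finite first moments, $\mathfrak W(\nu,\nu')$ is the infimum of $\mathbb E|Z-Z'|$ over all pairs with $Z\sim\nu$ and $Z'\sim\nu'$. In terms of distribution functions and quantile functions [18],

$$\mathfrak W(\nu,\nu')=\int_{\mathbb R}|F_\nu(z)-F_{\nu'}(z)|\,dz=\int_0^1|Q_\nu(u)-Q_{\nu'}(u)|\,du. \tag{9}$$

If $\nu_N\to\nu$ weakly, then $Q_{\nu_N}\to Q_\nu$ at every continuity point of the monotone function $Q_\nu$.

The distributional transform [15] is the following fact. If $Z\sim\nu$ and $R$ is uniform and independent of $Z$, then $U=(1-R)F_\nu(Z-)+RF_\nu(Z)$ is uniform, and $Q_\nu(U)=Z$ almost surely.

### The Sturm–Liouville expansion

**Proposition A.1** (see [16, Sect. 5.4]) *Let $p\in C^1[\alpha,\beta]$ and $r\in C[\alpha,\beta]$ be strictly positive. The problem $(p\varphi')'=-\lambda r\varphi$, $\varphi(\alpha)=\varphi(\beta)=0$, has real eigenvalues and real eigenfunctions in $C^2[\alpha,\beta]$. Every $f\in C^2[\alpha,\beta]$ with $f(\alpha)=f(\beta)=0$ is the uniform limit of its eigenfunction expansion.*

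Such functions $f$ are uniformly dense among the continuous functions vanishing at $\alpha$ and $\beta$. Problem (3) is the case $p(y)=\exp\int_\alpha^y2b/a$ and $r=2p/a$.

### Recurrence implies (R)

Recurrence means, as usual, that the state space is a nondegenerate interval $I$ in which every point is reached almost surely from every other point.

Suppose that $\sigma(z)=0$ for some $z\in I$, with $\mu(z)\ge0$, say. By the Lipschitz property, $Z=X-z$ satisfies

$$dZ_t=(\mu(z)+\gamma_tZ_t)\,dt+\eta_tZ_t\,dW_t$$

with bounded adapted processes $\gamma,\eta$. Variation of constants gives $Z_t=\Phi_t\big(Z_0+\mu(z)\int_0^t\Phi_s^{-1}ds\big)$ with $\Phi>0$. So $z$ cannot be reached from above, and no lower point can be reached from $z$. This contradicts recurrence, and hence $\sigma\ne0$ on $I$.

If $X_0=z\in I$, then $(X_t-z)/\sqrt t$ tends in law to $\mathcal N(0,\sigma(z)^2)$ as $t\downarrow0$. Thus $I$ contains points on both sides of $z$, and $I$ is open.
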